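# A PROXIMAL LINEARIZED ALGORITHM UNDER RANDOM PRICES: UNEQUAL HIRING AND FIRING COSTS CAN LEAVE THE FIRM WITHOUT A LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized proximal linearized algorithm of Souza, Oliveira and Soubeyran on a box, with the quasi distance given by hiring and firing costs. The steps vanish slowly, and prices are independent and identically distributed, with a positive density and finite variance. For a separable strictly convex objective with differentiable DC components, in dimension at least three, we prove that the iterates converge almost surely for every such price law if and only if the quasi distance is symmetric. In the symmetric case the limit is deterministic. If hiring and firing costs differ for even one product, a mixture of six Gaussian laws makes some coordinate oscillate forever over its whole range. With enough products and asymmetric costs, a suitable law makes part of the sequence approximately follow any prescribed continuous vector field pointing into the box.

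**Keywords:** proximal algorithm, quasi distance, DC functions, stochastic approximation, limit of the firm.

**MSC[2020]:** 90C15, 90C26, 62L20, 65K10, 91B38.

## 1. Introduction

Proximal methods regularized by a quasi distance model agents for whom a change and its reversal have different costs; see [1, 2]. Souza, Oliveira and Soubeyran [3] proposed such a method for a difference of convex (DC) functions $f=g-h$. In their application, the iterates are the sizes of a firm, the quasi distance measures hiring and firing costs, and the end of the process is the limit of the firm. The price is fixed. Asymmetry motivates their model, but their convergence results do not distinguish a quasi distance from a distance.

We ask whether the firm still has a limit when the price is drawn afresh in each period, and whether asymmetry affects the answer.

For the Euclidean distance, the effect of noise is well understood. With vanishing steps and under standard assumptions, stochastic proximal methods solve the averaged problem, with or without constraints; see [4, 5, 6]. Methods that respond nonlinearly to noise can be biased; see [7]. This suggests that the firm should converge, though perhaps to the wrong size. We confirm this for sequences that stay away from the constraints: the firm then acts as if the price were a fixed multivariate expectile (Theorem 1). Expectiles were introduced in [8], and other multivariate versions are computed by stochastic approximation in [9]. The effect of firing costs on average employment under uncertainty is a classical subject; see [10].

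Our main results show that the picture changes when product lines can close or reach capacity. Consider $n\ge3$ lines, each with its own smooth strictly convex production cost.

- If hiring and firing cost the same on each line, the sequence converges almost surely to a deterministic point, for every price law with a positive density and finite variance (Theorem 2).
- If they differ on one line, by any amount, there is such a law for which the sequence almost surely fails to converge (Theorem 3). This part holds for arbitrary finite convex $g$ and $h$.
- If $n\ge 3d$ and the costs differ on $d$ lines other than the first $d$, then the first $d$ coordinates can be made to follow, with arbitrarily small error in velocity, any continuous vector field pointing into their box (Theorem 5).

Several ideas come from elsewhere. We use the drift method of stochastic approximation [11]. The sign argument in Proposition 5 is borrowed from the theory of accretive operators in $L^1$ [12]. The feedback loop in Section 5 is inspired by unstable queueing networks [13, 14] and by oblique reflection in an orthant [15, 16]. Theorem 5 is in the spirit of the realization theorems of Smale [17] and of Boldrin and Montrucchio [18]. Those theorems choose the interactions or the objective, whereas here both $f$ and the quasi distance are given and only the law of the noise is chosen. To our knowledge, the symmetry criterion and the realization theorem are new.

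Section 2 collects preliminaries. Section 3 presents the algorithm and treats interior sequences. Sections 4 and 5 deal with symmetric and asymmetric costs. Section 6 returns to the firm, and Section 7 lists what remains open.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, and $t^\pm=\max\{\pm t,0\}$. The letter $C$ denotes constants that may change from line to line.

### 2.1. Hiring and firing costs

Let $X=[0,1]^n$. The coordinate $x_i$ is the size of product line $i$, as a fraction of its capacity. Given unit costs $\rho_i^+,\rho_i^->0$, put

$$\gamma(v)=\sum_{i=1}^n(\rho_i^+v_i^++\rho_i^-v_i^-),\qquad q(x,y)=\gamma(y-x).$$

This is the cost of [3, Section 5.2.2], summed over the lines. It is a quasi distance comparable to the Euclidean distance, as required in [3]. It is symmetric if and only if $\rho_i^+=\rho_i^-$ for all $i$.

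### 2.2. Random sequences

Let $\{\mathcal F_k\}$ be a filtration, with conditional expectations $\mathbb E_k$ and conditional probabilities $\mathbb P_k$.

**Proposition 1.** *Let $\tau_k>0$ be numbers with $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. Let $\{U_k\}$ be bounded and adapted, with $\mathbb E_k(U_{k+1}-U_k)^2\le C\tau_k^2$, and put $D_k=\mathbb E_k(U_{k+1}-U_k)/\tau_k$. Outside a null set:*

1. *$\sup_{l>k}\big|U_l-U_k-\sum_{j=k}^{l-1}\tau_jD_j\big|\to0$. In particular, $U_{k+1}-U_k\to0$ and $\sum_{j\le k}\tau_jD_j/\sum_{j\le k}\tau_j\to0$.*
2. *If there are $b\in\mathbb R$ and $c>0$ such that, for all large $k$, $U_k>b$ implies $D_k\le-c$, then $\limsup U_k\le b$.*

*Proof.* The martingale with increments $U_{k+1}-U_k-\tau_kD_k$ is bounded in $L^2$, so it converges. Since $\{D_k\}$ is bounded, item 1 follows. Under the hypothesis of item 2, item 1 forces $U_k\le b$ infinitely often. If $l$ is large and $U_l>b$, apply item 1 from the last $k<l$ with $U_k\le b$. This gives $U_l\le b+C\tau_k+o(1)$. □

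**Proposition 2.** *If $\varepsilon_j$ are square integrable martingale differences and $0<b_0\le b_1\le\cdots$, then*

$$\mathbb P\Big(\exists i:\ \Big|\sum_{j\le i}\varepsilon_j\Big|\ge b_i\Big)\le\sum_i \frac{\mathbb E\varepsilon_i^2}{b_i^2}.$$

*Proof.* This is the Hájek–Rényi–Chow inequality; see [19]. □

**Proposition 3.** *Let $Y$ be a square integrable function of finitely many independent variables. Let $Y_j$ be obtained by replacing the $j$th variable with an independent copy. Then $\operatorname{Var}Y\le\frac12\sum_j\mathbb E(Y-Y_j)^2$.*

*Proof.* This is the Efron–Stein inequality; see [20, Theorem 3.1]. □

## 3. The algorithm with random prices

Let $g,h:\mathbb R^n\to\mathbb R$ be convex and $f=g-h$. Their subgradients are bounded on $X$. A law on $\mathbb R^n$ is *admissible* if it has an everywhere positive density and a finite second moment. The prices $p^0,p^1,\dots$ are independent, with a common admissible law. We regard them as net of random input costs, so they may be negative.

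The following condition is assumed throughout. It holds for $\lambda_k=(k+1)^{-s}$ with $1/2<s\le1$.

**Condition 1:** The numbers $\lambda_k>0$ are nonincreasing, $\sum\lambda_k=\infty$, $\sum\lambda_k^2<\infty$, and $\lambda_{k+1}/\lambda_k\to1$.

The next condition is assumed only where stated.

**Condition 2:** The functions $g,h$ are differentiable, and $f(x)=\sum_i f_i(x_i)$ on $X$, with each $f_i$ strictly convex.

**Algorithm 1**

**Step 1:** Choose $x^0\in X$ and set $k=0$.

**Step 2:** Choose $w^k\in\partial h(x^k)$, then observe $p^k$.

**Step 3:** Compute

$$x^{k+1}\in\arg\min_{x\in X}\Big\{g(x)-\langle w^k+p^k,x-x^k\rangle+\frac1{2\lambda_k}q^2(x^k,x)\Big\}.\tag{1}$$

Increase $k$ by one and go to Step 2.

Any nonanticipating selections are allowed. That is, $x^k$, $w^k$ and the earlier prices are $\mathcal F_k$-measurable, and $p^k$ is independent of $\mathcal F_k$.

**Remark 1.** Step (1) is the step of [3] for $f-\langle p^k,\cdot\rangle$, with the indicator of $X$ added to $g$. In [3] the steps are bounded away from zero. Here that would exclude convergence for a trivial reason: extreme prices would send the sequence to opposite corners of $X$ infinitely often.

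We first describe a single step. Drop the index $k$, write $x'$ for the new point, and put $v=(x'-x)/\lambda$ and $m=\gamma(v)$. By optimality, there are $u\in\partial g(x')$ and a normal vector $\nu$ to $X$ at $x'$ such that $s=p+w-u-\nu\in m\,\partial\gamma(v)$. This means

$$-m\rho_i^-\le s_i\le m\rho_i^+,\qquad s_i=m\rho_i^+\ \text{ if }v_i>0,\qquad s_i=-m\rho_i^-\ \text{ if }v_i<0.\tag{2}$$

The firm has $2n$ *actions*: hiring $H_i$ and firing $F_i$ on each line. We attach three numbers to each action.

| action $\alpha$ | effort $m_\alpha$ | room $c_\alpha$ | gain $t_\alpha$ |
|---|---|---|---|
| $H_i$ | $\rho_i^+v_i^+$ | $\rho_i^+(1-x_i)/\lambda$ | $(p+w-u)_i/\rho_i^+$ |
| $F_i$ | $\rho_i^-v_i^-$ | $\rho_i^-x_i/\lambda$ | $-(p+w-u)_i/\rho_i^-$ |

Thus $0\le m_\alpha\le c_\alpha$ and $\sum_\alpha m_\alpha=m$.

**Proposition 4.** *If $t_\alpha<m$, then $m_\alpha=0$. If $t_\alpha>m$, then $m_\alpha=c_\alpha$. Consequently,*

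$$m\le\max_\alpha t_\alpha\le C(1+\|p\|),\tag{3}$$

*and, whenever $t_\alpha$ differs from all the other gains,*

$$m_\alpha=\min\Big\{c_\alpha,\Big(t_\alpha-\sum_{\beta:\,t_\beta>t_\alpha}c_\beta\Big)^+\Big\}.\tag{4}$$

*Proof.* If $v_i>0$, then $x_i'>0$ and $\nu_i\ge0$, so (2) gives $t_{H_i}\ge m$. If $x_i'<1$, then $\nu_i\le0$ and $t_{H_i}\le m$. Firing is treated in the same way. This proves the first two claims, and (3) follows because the largest gain is nonnegative.

Let $\Sigma$ be the sum in (4). If $m<t_\alpha$, then $m_\alpha=c_\alpha$ and $\Sigma+c_\alpha\le m<t_\alpha$. If $m=t_\alpha$, then $m_\alpha=t_\alpha-\Sigma$. If $m>t_\alpha$, then $m_\alpha=0$ and $t_\alpha<m\le\Sigma$. In each case (4) holds. □

The same proof works on any product of closed intervals, with infinite rooms allowed. By (3), Proposition 1 applies to every Lipschitz function of $x^k$, with $\tau_k$ any constant multiple of $\lambda_k$.

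Now define

$$\gamma_*(s)=\max_i\max\{s_i/\rho_i^+,-s_i/\rho_i^-\},\qquad \Psi(u)=\tfrac12\mathbb E\gamma_*^2(p-u).$$

The gradient $J$ of $\frac12\gamma_*^2$ exists off finitely many hyperplanes. Hence $\Psi$ is convex, coercive and continuously differentiable, with $\nabla\Psi(u)=-\mathbb EJ(p-u)$.

The function $\Psi$ is also strictly convex. Indeed, on a segment along which $u_i$ varies, $\gamma_*(p-u)=(p_i-u_i)/\rho_i^+$ for an open set of prices. We call its unique minimizer $\bar p$ the *expectile price*.

**Theorem 1.** *Suppose that $g$ is differentiable, and put $u^k=\nabla g(x^k)-w^k$. Almost surely on the event that no cluster point of $\{x^k\}$ lies on the boundary of $X$,*

$$\frac{\sum_{j\le k}\lambda_j\|u^j-\bar p\|}{\sum_{j\le k}\lambda_j}\longrightarrow0,$$

*and some cluster point is a critical point of $\bar f=f-\langle\bar p,\cdot\rangle$. Under Condition 2, the whole sequence converges on this event to the minimizer of $\bar f$ on $X$.*

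*Proof.* Suppose that $\lambda\to0$, that $x$ tends to an interior point $\bar x$, and that $w\to\bar w$. All rooms tend to infinity, and the limiting gains are distinct for almost every $p$. By (4), $v\to J(p-\nabla g(\bar x)+\bar w)$. By (3), this convergence also holds in $L^1$.

Convexity of $g$ and $h$ gives

$$\bar f(x^{k+1})-\bar f(x^k)\le\langle\nabla g(x^{k+1})-w^k-\bar p,\ x^{k+1}-x^k\rangle.$$

By compactness, on the event under consideration we therefore have

$$\lambda_k^{-1}\mathbb E_k[\bar f(x^{k+1})-\bar f(x^k)]\le-\psi(u^k)+o(1),\qquad \psi(u)=\langle u-\bar p,\nabla\Psi(u)\rangle.$$

The function $\psi$ is continuous and positive away from $\bar p$, and $\{u^k\}$ is bounded. Proposition 1(1) yields the first claim. Thus $u^k\to\bar p$ along a subsequence, and some cluster point $\hat x$ satisfies $\nabla g(\hat x)-\bar p\in\partial h(\hat x)$.

Under Condition 2 we have $\bar f(x^k)-\min_X\bar f\le\sqrt n\|u^k-\bar p\|$. Proposition 1(2) gives $\bar f(x^k)\to\min_X\bar f$, and the minimizer is unique. □

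## 4. Symmetric costs

On the boundary, the normal vector in (2) responds to the current price, and the preceding proof breaks down. Symmetry supplies a contraction property in its place.

In this section $q$ is symmetric and Condition 2 holds. After rescaling the coordinates, $X$ is a box, all $\rho_i^\pm$ equal one, and $\gamma$ is the $\ell^1$ norm, denoted by $|\cdot|$. Write $G_{\lambda,p}(x)$ for step (1), and put

$$T_{\lambda,p}(x)=\arg\min_{y\in X}\Big\{f(y)-\langle p,y\rangle+\frac{|y-x|^2}{2\lambda}\Big\}.$$

Both maps are single valued, by strict convexity. Proposition 4 applies to $T$, with $(f,0)$ in place of $(g,h)$.

**Proposition 5.** *For $T=T_{\lambda,p}$ and $x,y\in X$,*

$$|Tx-Ty|\le|x-y|-\big|\,|Tx-x|-|Ty-y|\,\big|.\tag{5}$$

*Moreover, for each $\epsilon>0$ there is $c>0$ such that, for all small $\lambda$,*

$$|x-y|\ge\epsilon\quad\Longrightarrow\quad \mathbb E|Tx-Ty|\le|x-y|-c\lambda.\tag{6}$$

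*Proof.* Let $v,m,s$ and $\tilde v,\tilde m,\tilde s$ be the quantities in (2) for $x$ and $y$. Put $\sigma_i=\operatorname{sgn}(\tilde s_i-s_i)$. If $(Tx)_i>(Ty)_i$, strict convexity and monotonicity of normal cones give $\sigma_i=1$. The reverse inequality gives $\sigma_i=-1$. Hence

$$|Tx-Ty|=\langle\sigma,Tx-Ty\rangle\le|x-y|+\lambda\langle\sigma,v-\tilde v\rangle.$$

If $m>\tilde m$, then (2) gives $\sigma_i=-\operatorname{sgn}v_i$ whenever $v_i\ne0$. Thus $\langle\sigma,v-\tilde v\rangle\le-m+\tilde m$. The case $m<\tilde m$ is symmetric. If $m=\tilde m$, then $\sigma_iv_i\le0\le\sigma_i\tilde v_i$ for all $i$. This proves (5).

For (6), we may assume that $x_i-y_i\ge\epsilon/n$ for some $i$. Let $\Lambda$ bound all the $|f_j'|$. With positive probability, $2\Lambda+2\le p_i\le2\Lambda+3$ and $|p_j|\le1$ for $j\ne i$. For these prices $H_i$ has the largest gain in both steps.

If $\lambda$ is small, then $(Tx)_i-(Ty)_i\ge\epsilon/(2n)$, and the step from $y$ does not fill the room of $H_i$. Proposition 4 gives

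$$\tilde m-m\ge f_i'((Tx)_i)-f_i'((Ty)_i).$$

The right side has a positive lower bound depending only on $\epsilon$ and $f$. Taking expectations in (5) proves (6). □

Next we freeze the objective at a point $\bar x\in X$. Let $K$ be the tangent cone to $X$ at $\bar x$. For $y\in K$, put

$$S_p(y)=\arg\min_{y'\in K}\big\{\langle\nabla f(\bar x)-p,y'\rangle+\tfrac12|y'-y|^2\big\}.$$

For almost every $p$ the gains are distinct, so (4) determines $S_p$ uniquely.

**Proposition 6.** *Let $\Delta_p(\delta)$ be the supremum of*

$$\Big|\frac{R_{\lambda,p}(x)-\bar x}{\lambda}-S_p\Big(\frac{x-\bar x}{\lambda}\Big)\Big|\tag{7}$$

*over $R\in\{G,T\}$, $0<\lambda\le\delta$, and $x\in X$ with $|x-\bar x|\le\delta$. As $\delta\to0$, we have $\Delta_p(\delta)\to0$ almost surely and in $L^1$. Moreover, $S_p$ is nonexpansive for almost every $p$, and*

$$\sup_{x\in X}\mathbb E|G_{\lambda,p}(x)-T_{\lambda,p}(x)|=o(\lambda).\tag{8}$$

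*Proof.* Fix a price for which the frozen gains are distinct. As $\delta\to0$, the gains of $R$ converge uniformly to them, and so eventually have the same order.

If a constraint is active at $\bar x$, the corresponding room is the same in the two problems. Otherwise the room is infinite for $S_p$ and tends to infinity for $R$. A room exceeding all gains can be replaced by infinity in (4). Hence $\Delta_p(\delta)\to0$. By (3), expression (7) is at most $C(1+\|p\|)$ for all $x$ and $\lambda$, which gives convergence in $L^1$.

Taking $x=\bar x+\lambda y$ exhibits $S_p$ as a limit of nonexpansive maps. Finally, (8) follows by applying the first claim at each point of the compact set $X$. □

Write $S^N=S_{p^{N-1}}\circ\cdots\circ S_{p^0}$. The limit of the algorithm will be a point at which this frozen process has zero speed.

**Proposition 7.** *There is $\bar x\in X$ for which $\inf_{N\ge1}\mathbb E|S^N(0)|/N=0$.*

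*Proof.* Given $N$, take $\lambda=N^{-2}$ and let $T^j=T_{\lambda,p^{j-1}}\circ\cdots\circ T_{\lambda,p^0}$. By Brouwer's theorem, the map $x\mapsto\mathbb ET^N(x)$ has a fixed point $x_N\in X$.

By (3) and (5), replacing $p^j$ with $\tilde p^j$ changes $T^N(x_N)$ by at most $C\lambda(1+\|p^j\|+\|\tilde p^j\|)$. Proposition 3, applied to each coordinate, gives

$$\mathbb E|T^N(x_N)-x_N|\le C\lambda\sqrt N.\tag{9}$$

Pass to a subsequence with $x_N\to\bar x$, freeze at this point, and put $y_N=(x_N-\bar x)/\lambda$. We have

$$\max_{j\le N}\mathbb E|T^j(x_N)-\bar x|\le|x_N-\bar x|+CN\lambda\to0.$$

For $\delta\ge\lambda$, the expectation of (7) with $R=T$, $x=T^j(x_N)$ and $p=p^j$ is at most

$$\mathbb E\Delta_p(\delta)+C\,\mathbb P(|T^j(x_N)-\bar x|>\delta).$$

That expectation therefore tends to zero, uniformly in $j<N$. Since the maps $S_p$ are nonexpansive, the error after $N$ steps is at most the sum of these errors. Together with (9), this gives

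$$\mathbb E|S^N(y_N)-y_N|\le\epsilon_NN,\qquad\epsilon_N\to0.$$

Nonexpansive maps $S',S''$ satisfy $|S''S'y-y|\le|S'y-y|+|S''y-y|$. Hence $\mathbb E|S^{lN}(0)|\le2|y_N|+l\epsilon_NN$. Divide by $lN$, let $l\to\infty$, and then let $N\to\infty$. □

**Theorem 2.** *Suppose that $q$ is symmetric and Condition 2 holds. For every admissible price law there is $\bar x\in X$ such that every sequence generated by Algorithm 1 converges to $\bar x$ almost surely. This point depends only on $f$, $q$ and the law.*

*Proof.* Take $\bar x$ from Proposition 7. Fix $\epsilon>0$, take $c$ from (6), and choose $N$ with $\mathbb E|S^N(0)|\le cN/4$.

For $k\le j\le k+N$, let $y^j$ and $z^j$ be generated by the maps $T_{\lambda_j,p^j}$, starting from $y^k=x^k$ and $z^k=\bar x$. All error terms below are uniform in $x^k$. By (5) and (8),

$$\mathbb E_k|x^{k+N}-y^{k+N}|=o(\lambda_k).$$

Suppose that $|x^k-\bar x|>2\epsilon$. By (3), $\mathbb P_k(|y^j-z^j|<\epsilon)=O(\lambda_k)$. Thus (5) and (6) give

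$$\mathbb E_k|y^{k+N}-z^{k+N}|\le|x^k-\bar x|-cN\lambda_k+o(\lambda_k).$$

Finally, hold the $N$ prices fixed and let $k\to\infty$. Proposition 6 and $\lambda_{j+1}/\lambda_j\to1$ show, by induction over the $N$ steps, that $(z^{k+N}-\bar x)/\lambda_k\to S^N(0)$ for almost all prices. By dominated convergence,

$$\mathbb E_k|z^{k+N}-\bar x|\le cN\lambda_k/4+o(\lambda_k).$$

Adding the three estimates, for large $k$ we obtain

$$|x^k-\bar x|>2\epsilon\quad\Longrightarrow\quad\mathbb E_k|x^{k+N}-\bar x|\le|x^k-\bar x|-cN\lambda_k/2.$$

Apply Proposition 1(2) with $U_l=|x^{lN}-\bar x|$ and $\tau_l=\lambda_{lN}$. Since $x^{k+1}-x^k\to0$, we get $\limsup|x^k-\bar x|\le2\epsilon$ almost surely. As $\epsilon$ is arbitrary, the theorem follows. □

## 5. Asymmetric costs

We return to $X=[0,1]^n$ and arbitrary convex $g,h$. Put $r_i=\rho_i^-/\rho_i^+$ and $z_i=\rho_i^-x_i$. The reflection $x_i\mapsto1-x_i$, $p_i\mapsto-p_i$ preserves the form of the algorithm and Condition 2, and it replaces $r_i$ by $1/r_i$.

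### 5.1. Prices that rank two actions

Let $A$ be a large parameter. Put $\tau_k=A\lambda_k$, and define

$$\bar m_\alpha=m_\alpha/A,\qquad y_\alpha=(1-c_\alpha/A)^+\in[0,1].$$

The *slack* $y_\alpha$ at step $k$ is known before $p^k$ is drawn. It is positive only within distance $O(\tau_k)$ of the corresponding face of $X$. In particular, $y_{F_i}>0$ if and only if $z_i^k<\tau_k$. We have

$$z_i^{k+1}-z_i^k=\tau_k(r_i\bar m_{H_i}-\bar m_{F_i}).\tag{10}$$

Set $E_{H_i}=\rho_i^+\mathbf e_i$ and $E_{F_i}=-\rho_i^-\mathbf e_i$. Let $Z$ be a standard Gaussian vector and $0<\sigma\le1$. For actions $\alpha,\beta$ on different lines, the *order* $[\alpha,\beta]$ is the law of

$$P+\sigma Z,\qquad P=(A+\sqrt A)E_\alpha+AE_\beta.$$

The order $[\alpha]$ is defined by omitting $AE_\beta$. Under $[\alpha,\beta]$, the firm spends about one unit of normalized effort on $\alpha$ and passes any unused part to $\beta$.

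**Proposition 8.** *Let $A$ be large. If $\|p-P\|\le A^{1/4}$, then, up to errors $O(A^{-1/2})$,*

$$\bar m_\alpha=1-y_\alpha,\qquad\bar m_\beta=\min\{y_\alpha,1-y_\beta\},$$

*and all other normalized efforts vanish. The same estimates hold in expectation under $[\alpha,\beta]$. For $[\alpha]$ they hold with $\beta$ omitted. The errors are uniform in $x$, $\lambda$, $\sigma$ and the selections.*

*Proof.* The two largest gains are $A+\sqrt A+O(A^{1/4})$ and $A+O(A^{1/4})$, so (4) gives both formulas. Every other gain is at most $CA^{1/4}$. If one of the other actions is used, Proposition 4 gives $m\le CA^{1/4}$. By (3), the remaining prices contribute at most $C\,\mathbb E[(1+\|Z\|)\mathbf 1_{\|Z\|>A^{1/4}}]=O(A^{-1/2})$ to the expected error. The case $[\alpha]$ is identical. □

We shall use finite mixtures of laws, specified by nonnegative weights with sum $W$. For a linear function $L$, define its *drift* by

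$$\mathcal DL=\frac W{\tau_k}\,\mathbb E_k[L(x^{k+1})-L(x^k)].$$

### 5.2. Almost sure oscillation

**Theorem 3.** *Suppose that $n\ge3$ and $q$ is not symmetric. For any convex $g,h:\mathbb R^n\to\mathbb R$, there is a price law, a mixture of six Gaussian laws with identity covariance, with the following property. For every sequence generated by Algorithm 1, almost surely some line $i$ satisfies*

$$\liminf_kx_i^k=0,\qquad\limsup_kx_i^k=1.$$

*Proof.* After reflecting and relabelling, $r_1>1$ and $r_2,r_3\ge1$. Put

$$\chi=\frac{r_1r_2-1}{1+8r_3}>0,\qquad R_1=r_1(1+r_2),\qquad R_2=r_2(1+r_1).$$

Take $\sigma=1$ and the following mixture.

| order | $[F_1,H_2]$ | $[F_2,H_1]$ | $[F_1,F_3]$ | $[F_2,H_3]$ | $[H_3,F_1]$ | $[F_3,F_2]$ |
|---|---|---|---|---|---|---|
| weight | $1+r_1$ | $1+r_2$ | $8r_3\chi$ | $8r_3\chi$ | $4\chi$ | $4\chi$ |

Whenever $y_{F_1}=0$, Proposition 8 and (10) give, up to errors $O(A^{-1/2})$,

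$$\begin{aligned}
\mathcal Dz_1&=\chi-R_1\max\{1-y_{F_2},y_{H_1}\}-4\chi y_{H_3},\\
\mathcal Dz_2&\le-(1-y_{F_2}),\\
\mathcal Dz_3&\ge8r_3\chi\,(y_{F_2}-y_{H_3}-\tfrac12).
\end{aligned}\tag{11}$$

The first line uses $R_1-(1+r_1)-8r_3\chi=\chi$. The second holds because no effort is passed to $H_2$. The third uses $r_3\ge1$ and $\min\{y_{F_2},1-y_{H_3}\}\ge(y_{F_2}-y_{H_3})^+$.

Whenever $y_{F_2}=0$, the same estimates hold after exchanging the indices $1,2$, exchanging $H_3,F_3$, and replacing $z_3$ by $-z_3$. We call these the mirror estimates. Fix $A$ large enough to absorb the errors in the two parts below.

*Lines 1 and 2 return to the lower boundary.* If $y_{F_1}=0$, then (11) gives

$$\mathcal D\Big(z_1+4\chi z_2-\frac{z_3}{2r_3}\Big)\le-\chi+O(A^{-1/2})\le-\frac\chi2.$$

By Proposition 1(1), this cannot hold for all large $k$. Hence $y_{F_1}>0$ infinitely often, almost surely. The mirror estimates give the same for $y_{F_2}$. In particular,

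$$\liminf x_1^k=\liminf x_2^k=0.\tag{12}$$

*Line 1 or line 3 returns to the upper boundary.* Let $B_k$ be the event that $y_{H_1}+y_{H_3}>0$ at some step $j\ge k$. We claim that there is $c_0>0$ such that, for all large $k$,

$$\mathbb P_k(B_k)\ge c_0\quad\text{on }\{z_2^k<\tau_k\}.\tag{13}$$

Put $L=z_1-R_1z_2$ and $L_j=L(x^j)$. By (11),

$$y_{F_1}=y_{H_1}=y_{H_3}=0\quad\Longrightarrow\quad\mathcal DL\ge\chi/2.\tag{14}$$

Call a price *favourable* if it lies within $A^{1/4}$ of the centre of $[F_2,H_1]$. This has a fixed probability $\pi>0$. If $p^j$ is favourable and $y_{H_1}=0$, then

$$L_{j+1}-L_j=\tau_j\big(r_1y_{F_2}+R_1(1-y_{F_2})+O(A^{-1/2})\big)\ge\tau_j/2.\tag{15}$$

Let $\varepsilon_j=L_{j+1}-\mathbb E_jL_{j+1}$ and $\kappa=\chi/(4W)$. For $M>0$ and $i\ge l$, put $b_i=M\tau_l+\kappa\sum_{j=l}^i\tau_j$. Proposition 2 and monotonicity of the steps give

$$\mathbb P_l\Big(\exists i\ge l:\ \Big|\sum_{j=l}^i\varepsilon_j\Big|\ge b_i\Big)\le C\tau_l\sum_{i\ge l}\frac{\tau_i}{b_i^2}\le\frac C{\kappa M}.\tag{16}$$

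Choose $M$ so that this is at most $1/2$. Fix an integer $N\ge4(M+1+R_1)$, let $l=k+N$, and take $k$ so large that $\tau_l\ge\tau_k/2$.

Suppose that $z_2^k<\tau_k$. With conditional probability at least $\pi^N/2$, the next $N$ prices are favourable and the event in (16) does not occur. We show that $B_k$ must then occur.

If it does not, (15) gives $L_l\ge-R_1\tau_k+N\tau_k/4\ge(M+1)\tau_l$. By induction,

$$z_1^i\ge L_i\ge\tau_l+\kappa\sum_{j=l}^{i-1}\tau_j\qquad(i\ge l).$$

Indeed, as long as this inequality holds we have $y_{F_1}=0$. Then (14) makes the conditional increment of $L$ at step $j$ at least $2\kappa\tau_j$, while the accumulated noise up to step $i$ is smaller than $b_i$. The inequality contradicts the boundedness of $z_1$. This proves (13).

Fix $k_0$. For $k\ge k_0$ we have $B_k\subset B_{k_0}$. By the first part and (13), almost surely $\mathbb P_k(B_{k_0})\ge c_0$ for infinitely many $k$. Lévy's zero–one law gives $\mathbb P(B_{k_0})=1$. Thus, almost surely,

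$$\limsup x_1^k=1\quad\text{or}\quad\limsup x_3^k=1.$$

The mirror argument shows that $\limsup x_2^k=1$ or $\liminf x_3^k=0$. If line 1 or line 2 has upper limit one, (12) finishes the proof. Otherwise line 3 has lower limit zero and upper limit one. □

Theorems 2 and 3 answer the question raised in the introduction.

**Corollary 4.** *Let $n\ge3$, and fix $g,h$ satisfying Condition 2. Algorithm 1 converges almost surely for every admissible price law if and only if $q$ is symmetric.*

### 5.3. Prescribed dynamics

Assume Condition 2. For $d<n$, write

$$\xi=(x_1,\dots,x_d),\qquad\phi(\xi)=(f_1'(x_1),\dots,f_d'(x_d)),\qquad\mathbf 1=(1,\dots,1).$$

Inequalities between vectors are coordinatewise. We need a second kind of price, which transmits information about $\xi$ to another line.

Let $\mu$ be an absolutely continuous probability law on $\mathbb R^d$ with compact support in $\{\theta\le\phi(\mathbf 1)\}$. For $a>d$, the *sensor* $(a,\mu)$ is the law of

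$$A\Big(E_{H_a}+\sum_{i\le d}E_{H_i}\Big)+f_a'(0)\mathbf e_a+\sum_{i\le d}\theta_i\mathbf e_i+\sigma Z,$$

where $\theta$ has law $\mu$ and is independent of $Z$.

**Proposition 9.** *Under the sensor $(a,\mu)$, the expected total normalized effort is at most $1+O(A^{-1})$. The part spent on actions other than $H_a,H_1,\dots,H_d$ is $O(A^{-1})$. Moreover, given $\eta>0$, if $\sigma$ is small enough and $A$ is large enough, then*

$$\big|\mathbb E\bar m_{H_a}-\mu\{\theta\le\phi(\xi)\}\big|\le\eta$$

*for all sufficiently small $\lambda$ and $x_a$, uniformly in the other coordinates.*

*Proof.* The listed actions have gains $A+O(1+\|Z\|)$, and the others have gains at most $C(1+\|Z\|)$. Proposition 4 gives the first two claims.

Choose $\delta>0$ small, and then $\sigma$ much smaller. Outside an event of arbitrarily small probability, uniformly in $\xi$, we have $|\theta_i-f_i'(x_i)|>\delta$ for all $i\le d$, and $\sigma\|Z\|$ is an arbitrarily small fraction of $\delta$. For these prices, as $\lambda,x_a\to0$,

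$$t_{H_i}=A+\frac{\theta_i-f_i'(x_i)+\sigma Z_i+o(1)}{\rho_i^+},\qquad t_{H_a}=A+\frac{\sigma Z_a+o(1)}{\rho_a^+}.$$

If $\theta\le\phi(\xi)$, then $H_a$ has the largest gain and its room tends to infinity. Hence $\bar m_{H_a}=1+O(A^{-1})$.

Otherwise $f_i'(x_i)+\delta<\theta_i\le f_i'(1)$ for some $i$. Then $t_{H_i}>t_{H_a}$, and $x_i$ is bounded away from one. The room of $H_i$ tends to infinity, so Proposition 4 gives $\bar m_{H_a}=0$.

On the exceptional event we use $\bar m_{H_a}\le1+C(1+\|Z\|)/A$. □

A field $V:[0,1]^d\to\mathbb R^d$ *points inward* if, for each $i$, $V_i>0$ on the face $\xi_i=0$ and $V_i<0$ on the face $\xi_i=1$.

**Theorem 5.** *Suppose that Condition 2 holds, that $n\ge3d$, and that $\rho_j^+\ne\rho_j^-$ for at least $d$ indices $j>d$. Let $V$ be continuous and point inward, and let $\epsilon>0$. There are an admissible price law and a constant $\omega>0$ such that every sequence generated by Algorithm 1 almost surely satisfies*

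$$\Big\|\xi^l-\xi^k-\sum_{j=k}^{l-1}\omega\lambda_jV(\xi^j)\Big\|_\infty\le\epsilon\sum_{j=k}^{l-1}\omega\lambda_j+o(1)\tag{17}$$

*as $k\to\infty$, uniformly in $l>k$.*

*Proof.* Decrease $\epsilon<1/2$ so that $V_i\ge2\epsilon$ where $\xi_i\le\epsilon$, and $V_i\le-2\epsilon$ where $\xi_i\ge1-\epsilon$.

*Representation of the field.* The map $\phi$ is a homeomorphism onto a box. Approximate $V_i\circ\phi^{-1}$ on that box within $\epsilon/2$ by some $Q_i\in C_c^\infty(\mathbb R^d)$. We have

$$Q_i(u)=\int_{\theta\le u}\partial_1\cdots\partial_dQ_i(\theta)\,d\theta.$$

Restrict the positive and negative parts of the integrand to $\{\theta\le\phi(\mathbf 1)\}$. For a large $M$, the resulting measures can be written as $M\kappa_i^\pm\mu_i^\pm$, where $0\le\kappa_i^\pm\le1/2$ and the laws $\mu_i^\pm$ are as in Proposition 9. Thus

$$|V_i-M(\Gamma_i^+-\Gamma_i^-)|\le\epsilon/2,\qquad\Gamma_i^\pm(\xi)=\kappa_i^\pm\mu_i^\pm\{\theta\le\phi(\xi)\}.\tag{18}$$

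*The price law.* Assign to each $i\le d$ its own pair of lines $a,b>d$, at least one of them asymmetric. After reflecting these lines if necessary, $e=r_ar_b-1>0$. Put

$$R_a=r_a(1+r_b)=1+r_a+e,\qquad R_b=r_b(1+r_a)=1+r_b+e.$$

For $0<\eta<1$, take the following components, with every listed weight multiplied by $2\rho_i^+/e$.

| component | weight |
|---|---|
| $[F_a,H_b]$ | $1+r_a$ |
| $[F_b,H_a]$ | $1+r_b$ |
| $[F_a]$ | $e+\eta R_a$ |
| $[F_b,H_i]$ | $e+\eta R_b$ |
| $[F_i]$ | $er_i/2$ |
| $(a,\mu_i^+)$ | $\eta R_a\kappa_i^+/r_a$ |
| $(b,\mu_i^-)$ | $\eta R_b\kappa_i^-/r_b$ |

The price law is the mixture of these components over all $i\le d$. It is admissible. We choose $\eta$ small, then $\sigma$ as in Proposition 9, and finally $A\ge\eta^{-4}$ large. All errors $O(A^{-1/2})$ are then $O(\eta^2)$. The implied constants below do not depend on $\eta$, $\sigma$ or $A$.

*The auxiliary lines tend to zero.* Put

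$$\zeta_a=\frac{e\,z_a}{2\rho_i^+R_a},\qquad\zeta_b=\frac{e\,z_b}{2\rho_i^+R_b}.$$

If $y_{F_a}=0$, Propositions 8 and 9 give

$$\mathcal D\zeta_a\le-(1+\eta)+1+\eta/2+O(\eta^2)\le-\eta/4.$$

The same holds for $b$. By Proposition 1(2), $x_a^k\to0$ and $x_b^k\to0$ almost surely. For large $k$, therefore, $y_{H_a}=y_{H_b}=0$ and the last estimate of Proposition 9 applies.

*The remaining drifts.* For these $k$ we obtain

$$\begin{aligned}
\mathcal D\zeta_a&=y_{F_a}+y_{F_b}-1+\eta(y_{F_a}-1+\Gamma_i^+)+O(\eta^2),\\
\mathcal D\zeta_b&=y_{F_a}+y_{F_b}-1+\eta(y_{F_b}-1+\Gamma_i^-)+O(\eta^2),\\
\mathcal Dx_i&=2y_{F_b}-1+B_i+O(\eta),
\end{aligned}$$

where $B_i=y_{F_i}-2(y_{F_b}+y_{H_i}-1)^+$. In the last line, the sensors contribute only $O(\eta)$, since that is their total weight.

Define

$$\Xi_i=x_i-\zeta_a+\frac{\zeta_a-\zeta_b}{\eta}.$$

The auxiliary slacks cancel outside $B_i$, leaving $\mathcal D\Xi_i=\Gamma_i^+-\Gamma_i^-+B_i+O(\eta)$. By (18), if $\eta$ is small enough,

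$$|M\mathcal D\Xi_i-V_i(\xi^k)-MB_i|\le\epsilon.\tag{19}$$

Also $\Xi_i(x^k)-x_i^k\to0$ almost surely.

For large $k$, the inequality $\Xi_i<\epsilon/2$ implies $x_i\le\epsilon$. Then $B_i\ge0$, and (19) gives $\mathcal D\Xi_i\ge\epsilon/M$. Proposition 1(2) yields $\liminf x_i^k\ge\epsilon/2$. In the same way, $\limsup x_i^k\le1-\epsilon/2$. Hence $B_i=0$ for all large $k$.

Put $\omega=A/(WM)$. By (19), the conditional increment of $\Xi_i$ eventually differs from $\omega\lambda_kV_i(\xi^k)$ by at most $\epsilon\omega\lambda_k$. Proposition 1(1) gives (17). □

**Remark 2.** Suppose that $V$ is $L$-Lipschitz for the maximum norm, and measure time by $\sum\omega\lambda_j$. By (17) and Gronwall's inequality, on each late window of fixed length $t$ the path stays within $\epsilon te^{Lt}+o(1)$ of a solution of $\dot\xi=V(\xi)$. The field may have periodic orbits or a chaotic attractor.

## 6. Application: the limit of the firm

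Interpret $f$ as the production cost and $\langle p^k,x\rangle-f(x)$ as the current profit. Under Condition 2 the lines are technologically independent. They interact only through the resistance to change $q^2$, which makes them compete for adjustment effort.

Away from closure and capacity, Theorem 1 replaces the random price by $\bar p$. For one product, this is the expectile of level

$$\frac{(\rho^-)^2}{(\rho^+)^2+(\rho^-)^2}.$$

It exceeds the mean price exactly when firing is dearer than hiring.

At the boundary a second effect appears. A closed line has nobody to fire, so a bad price for its product leaves effort available for other lines. One unit of effort spent hiring on line $i$ creates a workforce whose dismissal will take $r_i$ units. Two lines can therefore form a feedback loop with gain $r_1r_2$. At full capacity the corresponding factor is $1/r_i$, so any asymmetry permits a gain greater than one.

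In Theorem 3 this loop makes one line expand while the other stays closed, and a third line prevents either state from lasting. In Theorem 5 the loop is held just below instability and serves as an amplifier. When the costs are symmetric, inequality (5) excludes amplification.

**Remark 3.** The laws in Section 5 have fluctuations that are large compared with the variation of marginal costs. In the affine cost model of [3, Section 5.1.1], that variation is zero, and arbitrarily small fluctuations suffice for Theorem 3. Indeed, let $g,h$ be affine, and let $p$ have the law given by Theorem 3 for $g=h=0$. For any $\delta>0$, the prices $\nabla f+\delta p$ generate the algorithm for $g=h=0$ with steps $\delta\lambda_k$, which again satisfy Condition 1.

## 7. Conclusions

For at least three product lines with bounded capacities and separable, smooth, strictly convex costs, symmetry of the hiring and firing quasi distance is necessary and sufficient for convergence under every admissible price law. Without symmetry, prices that are independent over time can sustain oscillations of full amplitude, even though the steps vanish.

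Three cases are not settled here. The first is that of two lines with asymmetric costs. The second is that of symmetric costs with a nonseparable or nonconvex objective. The third is that of prices that are also independent across products, since our constructions use dependence between them.
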